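# On the mean integrated squared error for convolutions of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the density of a sum of $m$ i.i.d. variables from $n$ observations of one summand, allowing $m$ to grow with $n$. The density of the summand is bounded by a known constant $B$, with no condition on its smoothness, support or moments. For $2\le m\le n$, the minimax mean integrated squared error has order $B(1/m+\sqrt m/n)$, and a plug-in estimator attains it. The risk is therefore smallest when $m$ is of order $n^{2/3}$. The order is the same under any known additive noise of finite variance. For $n^{2/3}\ll m\ll n$, we find the exact asymptotic constant for direct observations and for Gaussian noise. For direct observations it equals $\sqrt{3/(\pi e)}$.

**Keywords** Convolution powers · Plug-in estimator · Deconvolution · Minimax risk · Exact constant · Sumsets.

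**Mathematics Subject Classification** 62G07, 62G20, 60E10.

## 1 Problem statement

Let $X_1,\dots,X_n$ be i.i.d. real random variables with unknown density $f$, and let $m\ge2$ be an integer. The target is

$$g=\bigstar_m f=\underbrace{f\star\dots\star f}_{m},\tag{1}$$

the density of a sum of $m$ independent copies of $X_1$. The data are

$$Z_i=X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{2}$$

where the $\epsilon_i$ are i.i.d. with a known law and independent of the $X_i$. Direct observations correspond to $\epsilon_i=0$.

For fixed $m$, this problem has been studied by Frees (1994), Saavedra and Cao (2000), Schick and Wefelmeyer (2004), Giné and Mason (2007) and Chesneau *et al.* (2013). The noisy case is treated by Chesneau *et al.* (2015). Chesneau and Navarro (manuscript) bound the mean integrated squared error (MISE) of a plug-in estimator $\bigstar_m\hat f$ by that of $\hat f$. They also obtain rates over Besov balls in both the direct and the noisy model.

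When $f$ and $\hat f$ are densities, their bound contains the factor $4^{m-1}$, which suggests that a large $m$ is harmful. Yet each convolution smooths the target, and when $g$ describes the total of $m$ insurance claims, $m$ need not be small. This leads to our question: *can the number of summands take the place of smoothness, and how many summands are too many?*

Let $\mathcal D(B)$ be the set of all densities on $\mathbb R$ bounded by $B$. We study

$$R_{m,n}=\inf_{\tilde g}\ \sup_{f\in\mathcal D(B)}\mathbb E\int|\tilde g(x)-g(x)|^2dx,$$

where the infimum is over all $\mathbb L_2(\mathbb R)$-valued estimators based on (2). For noise of finite variance, we prove that

$$R_{m,n}\asymp B\left(\frac1m+\frac{\sqrt m}{n}\right),\qquad 2\le m\le n.$$

The first term is a floor that no sample size removes. It comes from densities concentrated near a fine lattice, and an inequality on sumsets shows that nothing worse can occur. When the second term dominates and $m=o(n)$, we obtain its exact constant, for direct observations and for Gaussian noise.

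We know of no earlier determination of the minimax MISE for (1) with growing $m$. The closest non-asymptotic result known to us is Bobkov (2004, Proposition 4.1). It implies that the U-statistic and plug-in estimators of the characteristic function of the sum differ by at most $6(m-1)/(n-1)$.

Section 2 gives two results on characteristic functions. Section 3 introduces the estimator and states the upper and lower bounds. Sections 4 and 5 draw the consequences for the density model and the deconvolution model. All proofs are in Section 6.

## 2 Two general results

For a density $f$, set

$$\varphi(t)=\int e^{itx}f(x)\,dx,\qquad \psi(t)=1-|\varphi(t)|^2 .$$

The Fourier transform of $g$ is $\varphi^m$, so for large $m$ only the frequencies where $\psi$ is small matter. Such frequencies may lie far from the origin. Given $B>0$, we call *resonant* the frequencies in

$$\mathcal R=\left\{t\in\mathbb R:\ |t|>72B\sqrt{\psi(t)}\right\}.$$

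We write $|A|$ for the Lebesgue measure of a set $A$.

**Theorem 1** *Let $f$ be a density with $\int f^2\le B$. Then*

$$\left|\{t\in\mathcal R:\ \psi(t)\le y\}\right|\le128\pi By,\qquad 0<y\le1/9.\tag{3}$$

*Moreover, there is an absolute constant $C$ such that, for every $m\ge1$,*

$$\int_{\mathcal R}|\varphi(t)|^{2m}dt\le\frac{CB}{m}.\tag{4}$$

Over the whole line, the integral in (4) can be of order $B/\sqrt m$; see Rogozin (1987) for the corresponding sharp bound on $\sup g$. The resonant part is thus smaller by a factor $\sqrt m$.

The proof studies the level sets of $\psi$ through their sumsets. This idea goes back to Moskvin *et al.* (1974) and Halász (1977). The reduction modulo an extreme point of the set is in the spirit of Ruzsa (1991).

The second result will control the variance at the other frequencies. For $\kappa\ge0$, put

$$\Gamma(\kappa)=\max_{\lambda\ge0}\left(\frac{1+\kappa}2+\lambda\right)e^{-\lambda}=\begin{cases}e^{(\kappa-1)/2},&\kappa\le1,\\ (1+\kappa)/2,&\kappa\ge1.\end{cases}\tag{5}$$

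**Theorem 2** *For fixed $B>0$ and $\sigma\ge0$,*

$$\limsup_{M\to\infty}\ \sup_{f\in\mathcal D(B)}\frac{M^{3/2}}{2\pi}\int_{\{|t|\le BM^{-1/3}\}\setminus\mathcal R}\left(\psi(t)+\sigma^2t^2\right)e^{-M\psi(t)}dt\le B\sqrt{\frac3\pi}\,\Gamma(12B^2\sigma^2).$$

The proof splits $e^{-M\psi}$ into a Gaussian factor and a compound Poisson factor, and uses the positive definiteness of the latter.

## 3 A plug-in estimator and its optimality

Suppose that $\epsilon_1$ has finite variance $\sigma^2\ge0$, and let $\varphi_\epsilon$ be its characteristic function. Set $\tau=Bm^{-1/3}/(1+2B\sigma)$. The function $\varphi_\epsilon$ does not vanish on $[-\tau,\tau]$, so on this interval we may define

$$\hat\varphi(t)=\frac1{n\varphi_\epsilon(t)}\sum_{j=1}^ne^{itZ_j},\qquad \tilde\varphi(t)=\frac{\hat\varphi(t)}{\max(1,|\hat\varphi(t)|)}.$$

We take $\hat f(x)=(2\pi)^{-1}\int_{-\tau}^\tau\tilde\varphi(t)e^{-itx}dt$ and

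$$\hat g(x)=\bigstar_m\hat f(x)=\frac1{2\pi}\int_{-\tau}^{\tau}\tilde\varphi(t)^me^{-itx}dt.\tag{6}$$

Spectral cut-off estimators of this kind are used for fixed $m$ by Chesneau *et al.* (2013, 2015). Here the cut-off does not depend on $n$, and it shrinks as $m$ grows.

In all asymptotic statements, $B$ and the noise law are fixed.

**Theorem 3** *Consider (2) with noise of finite variance $\sigma^2$, and let $\hat g$ be (6). There is a constant $C$, depending only on $B\sigma$, with the following properties.*

*(i) If $2\le m\le n$ and $\int f^2\le B$, then*

$$\mathbb E\int|\hat g-g|^2\le CB\left(\frac1m+\frac{\sqrt m}n\right).$$

*(ii) If $m\to\infty$ and $m/n\to0$, then*

$$\sup_{f\in\mathcal D(B)}\mathbb E\int|\hat g-g|^2\le(1+o(1))\,B\sqrt{\frac3\pi}\,\Gamma(12B^2\sigma^2)\frac{\sqrt m}n+\frac{CB}m .$$

Part (i) rests on Theorem 1, and part (ii) uses Theorem 2 as well. The next result gives the matching lower bounds.

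**Theorem 4** *Consider (2).*

*(i) For any noise law and all $m\ge2$, $n\ge1$, we have $R_{m,n}\ge B/(4\pi^2m)$.*

*(ii) For any noise law and all $m\ge2$, $n\ge1$, we have $R_{m,n}\ge cB\sqrt m/\max(m,n)$, where $c>0$ is absolute.*

*(iii) If the noise is centred Gaussian with variance $\sigma^2\ge0$, and if $m\to\infty$ and $m/n\to0$, then*

$$R_{m,n}\ge(1-o(1))\,B\sqrt{\frac3\pi}\,\Gamma(12B^2\sigma^2)\frac{\sqrt m}n.$$

The densities used for these lower bounds have supports that grow with $m$. Theorem 4 therefore does not apply to classes supported in a fixed interval, although Theorem 3 does.

## 4 Application I: the density model

Here $Z_i=X_i$.

**Proposition 1** *There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $n\ge1$,*

$$cB\left(\frac1m+\frac{\sqrt m}{\max(m,n)}\right)\le R_{m,n}\le CB\left(\frac1m+\frac{\sqrt m}{\max(m,n)}\right).\tag{7}$$

*If $m/n^{2/3}\to\infty$ and $m/n\to0$, then*

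$$R_{m,n}\sim\sqrt{\frac3{\pi e}}\ \frac{B\sqrt m}{n}.$$

*The estimator (6) attains the order in (7) for $m\le n$, and it attains the exact constant.*

In order of magnitude, the risk decreases with $m$ until $m\asymp n^{2/3}$, where it is $Bn^{-2/3}$. It then increases until $m\asymp n$. The zero estimator has maximal risk of order $B/\sqrt m$, and it can be beaten by an unbounded factor if and only if $m\to\infty$ and $m/n\to0$. For fixed $m$, no estimator is uniformly consistent over $\mathcal D(B)$.

The factor $e^{-1/2}$ may be unexpected. The uniform density has the smallest variance in $\mathcal D(B)$, so it is the natural candidate for the worst case. It leads only to the constant $\frac12\sqrt{3/\pi}\approx0.489$, against $\sqrt{3/(\pi e)}\approx0.593$. The least favourable densities in our proof are nearly uniform, except for a mass $1/(4m)$ shared among many remote locations. In the insurance reading, these are rare large claims.

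## 5 Application II: the deconvolution density model

**Proposition 2** *Suppose that the noise in (2) has finite variance $\sigma^2$. Then (7) holds for all $m\ge2$ and $n\ge1$, with $c$ absolute and $C$ depending only on $B\sigma$. If the noise is centred Gaussian, $m/n^{2/3}\to\infty$ and $m/n\to0$, then*

$$R_{m,n}\sim B\sqrt{\frac3\pi}\,\Gamma(12B^2\sigma^2)\,\frac{\sqrt m}n.$$

*The estimator (6) attains the order for $m\le n$, and it attains the exact constant in the Gaussian case.*

No condition is placed on the decay or the zeros of $\varphi_\epsilon$, so $f$ itself need not be identifiable. Gaussian noise forces logarithmic rates when $f$ is the target (Fan 1991), but here it changes only the constant.

The constant changes form at $\sigma^2=1/(12B^2)$, which is the smallest variance in $\mathcal D(B)$. Below this level, the least favourable densities carry a remote mass $(1-12B^2\sigma^2)/(4m)$. Above it, no remote mass is needed.

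## Conclusion and perspectives

For bounded densities, a growing number of summands does replace smoothness. The price is a term $B/m$ in the MISE, and the benefit lasts until $m$ reaches the order of $n$. We have not determined the exact constant when $m=O(n^{2/3})$ or when $m\asymp n$. For non-Gaussian noise, the constant in Theorem 3(ii) is only proved to be an upper bound. Adaptation to an unknown $B$ and the multivariate problem are also left open.

## 6 Proofs

Replacing $(X_i,\epsilon_i)$ by $(BX_i,B\epsilon_i)$ turns $(B,\sigma)$ into $(1,B\sigma)$ and divides the MISE by $B$. We therefore take $B=1$ throughout. The letters $c,C$ denote positive constants depending at most on $\sigma$.

If $Y'$ is an independent copy of a variable $Y$ with finite variance, then

$$|\mathbb Ee^{itY}|^2=\mathbb E\cos\big(t(Y-Y')\big)\ge1-t^2\operatorname{Var}Y.\tag{8}$$

Let $\nu$ be the law of the difference of two independent copies of $X_1$. Then

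$$\psi(t)=\int(1-\cos ty)\,\nu(dy)=\frac12\int|e^{ity}-1|^2\nu(dy).$$

Hence $\rho=\sqrt\psi$ is even and continuous, and $\rho(t+t')\le\rho(t)+\rho(t')$ by Minkowski's inequality.

**Lemma 1** *Suppose that $\int f^2\le1$ and $0<r\le1/3$, and let $A=\{\rho\le r\}$. Then $A\subseteq[-36r,36r]$ or $|A|\le128\pi r^2$.*

**Proof of Lemma 1.** We use Raikov's (1939) theorem: nonempty compact subsets $E_1,E_2$ of a circle of length $D$ satisfy $|E_1+E_2|\ge\min(D,|E_1|+|E_2|)$.

The set $A$ is symmetric and contains a neighbourhood of $0$. It is compact by the Riemann–Lebesgue lemma. Let $D=\max A$, and let $E$ be the image of $A$ in $\mathbb R/D\mathbb Z$. The projection is injective on $A\cap[0,D)$, so $|E|\ge|A|/2$.

Put $k=\lfloor1/(\sqrt8\,r)\rfloor\ge1$ and

$$A'=\{a_1+\dots+a_k+lD:\ a_1,\dots,a_k\in A,\ l\in\mathbb Z,\ |l|\le k\}.$$

This compact set has at least $2k+1$ points above each point of the $k$-fold sumset $E+\dots+E$. By Raikov's theorem,

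$$|A'|\ge(2k+1)\min(D,k|A|/2).$$

By subadditivity, $\rho\le2kr\le1/\sqrt2$ on $A'$, that is, $|\varphi|^2\ge1/2$ there. Parseval's identity gives $\int|\varphi|^2\le2\pi$, so $|A'|\le4\pi$.

Finally, $2k+1\ge1/(\sqrt8\,r)$ and $k\ge1/(2\sqrt8\,r)$. Thus either $D\le4\pi\sqrt8\,r\le36r$, or $|A|\le8\pi/(k(2k+1))\le128\pi r^2$. □

**Proof of Theorem 1.** Let $r=\sqrt y$. If $\mathcal R$ does not meet $A=\{\rho\le r\}$, then (3) is trivial. Otherwise take $t\in\mathcal R\cap A$. Then $t\ne0$, and $\rho(t)>0$ because $f$ is a density.

The integer $l=\lfloor r/\rho(t)\rfloor$ is at least $r/(2\rho(t))$. Hence $lt\in A$ and $|lt|>36r$. By Lemma 1, $|A|\le128\pi y$, which proves (3).

By the layer-cake formula, (3) implies that every non-increasing function $k\ge0$ satisfies

$$\int_{\mathcal R\cap\{\psi\le1/9\}}k(\psi(t))\,dt\le128\pi\int_0^\infty k(y)\,dy.\tag{9}$$

Take $k(y)=e^{-my}$ and use $|\varphi|^{2m}\le e^{-m\psi}$. The remaining frequencies contribute

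$$\int_{\{\psi>1/9\}}|\varphi|^{2m}\le(8/9)^{m-1}\int|\varphi|^2\le2\pi(8/9)^{m-1}.$$

This proves (4). □

**Proof of Theorem 2.** Let $I$ be the integral in the statement. Set $T=M^{-1/3}$, $L=M^{1/4}$ and $\omega=\nu(|y|>L)$. All $o(1)$ terms below are uniform in $f$.

*Case 1: $\omega>M^{-1/4}$.* Outside $\mathcal R$ we have $t^2\le72^2\psi$. The integrand is therefore at most $C\psi e^{-M\psi}\le CM^{-1}e^{-M\psi/2}$.

Let $\bar\nu$ be $\nu$ conditioned on $\{|y|>L\}$. As in Esseen (1968), Jensen's inequality gives

$$e^{-M\psi(t)/2}\le\int e^{-M\omega(1-\cos ty)/2}\,\bar\nu(dy).$$

The interval $[-T,T]$ is covered by at most $1+T|y|/\pi$ periods of $t\mapsto\cos ty$. Over one period, the last exponential has integral at most $C/(|y|\sqrt{M\omega})$. Hence

$$I\le\frac CM\cdot\frac{T+1/L}{\sqrt{M\omega}}\le CM^{-13/8}=o(M^{-3/2}).$$

*Case 2: $\omega\le M^{-1/4}$.* By Fubini's theorem, there is $x_0$ with $\mathbb P(|X_1-x_0|>L)\le\omega$. Conditionally on $|X_1-x_0|\le L$, the density of $X_1$ is at most $1/(1-\omega)$.

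Among densities with a given upper bound, the uniform one has the smallest variance. The conditional variance is thus at least $(1-\omega)^2/12$. Restricting both copies of $X_1$ to $[x_0-L,x_0+L]$, we get

$$a:=\frac12\int_{|y|\le2L}y^2\,\nu(dy)\ge\frac{(1-\omega)^4}{12}.$$

Put

$$\psi_0(t)=\int_{|y|>2L}(1-\cos ty)\,\nu(dy),\qquad a'=(1-M^{-1/6}/3)\,a.$$

We have $u^2/2-u^4/24\le1-\cos u\le u^2/2$ and $4L^2T^2=4M^{-1/6}$. Therefore

$$a't^2+\psi_0(t)\le\psi(t)\le at^2+\psi_0(t),\qquad|t|\le T.$$

Insert these bounds in $I$, extend the integral to $\mathbb R$, and substitute $u=t\sqrt{Ma'}$. This yields

$$I\le\frac{\sqrt\pi}{M^{3/2}\sqrt{a'}}\int\big(\beta u^2+\lambda(u)\big)e^{-\lambda(u)}\,\gamma(du),$$

where

$$\beta=\frac{a+\sigma^2}{a'},\qquad\lambda(u)=M\psi_0\!\left(\frac u{\sqrt{Ma'}}\right),\qquad\gamma(du)=\frac{e^{-u^2}}{\sqrt\pi}\,du.$$

The function $e^{-\lambda}$ is the characteristic function of a symmetric compound Poisson variable $W$. Consequently,

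$$\int\left(u^2-\tfrac12\right)e^{-\lambda(u)}\,\gamma(du)=-\mathbb E\left(\frac{W^2}4e^{-W^2/4}\right)\le0.$$

We may thus replace $\beta u^2$ by $\beta/2$. Since $\gamma$ is a probability measure and $\lambda(u)\ge0$,

$$I\le\frac{\sqrt\pi}{M^{3/2}\sqrt{a'}}\ \max_{\lambda\ge0}\left(\frac\beta2+\lambda\right)e^{-\lambda}.$$

Now $a'\ge1/12-o(1)$ and $\beta\le1+12\sigma^2+o(1)$. As $\sqrt{12\pi}/(2\pi)=\sqrt{3/\pi}$, the result follows from (5). □

**Proof of Theorem 3.** Let $|t|\le\tau$. Since $\sigma\tau\le1/2$, inequality (8) gives $|\varphi_\epsilon(t)|^2\ge1-\sigma^2t^2\ge3/4$. So $\Delta=\hat\varphi-\varphi$ is an average of $n$ centred i.i.d. variables, bounded in modulus by $3$, with variance

$$v=|\varphi_\epsilon|^{-2}-|\varphi|^2\le\frac{\psi+\sigma^2t^2}{1-\sigma^2\tau^2}.\tag{10}$$

Projection onto the unit disc is a contraction, so $|\tilde\varphi-\varphi|\le|\Delta|$. With $\mu=\max(|\tilde\varphi|,|\varphi|)$, it follows that

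$$\mu^2\le\min(1,\ 1-\psi+2|\Delta|).\tag{11}$$

By Parseval's identity, $2\pi\,\mathbb E\int|\hat g-g|^2=I_1+I_2+I_3$. Here $I_1=\int_{|t|>\tau}|\varphi|^{2m}$. The terms $I_2$ and $I_3$ are the integrals of $\mathbb E|\tilde\varphi^m-\varphi^m|^2$ over $[-\tau,\tau]\cap\mathcal R$ and $[-\tau,\tau]\setminus\mathcal R$, respectively.

*Bound for $I_1$.* Outside $\mathcal R$ we have $|\varphi(t)|^{2m}\le e^{-mt^2/72^2}$. Since $m\tau^2=cm^{1/3}$, inequality (4) gives

$$I_1\le\frac Cm+\int_{|t|>\tau}e^{-mt^2/72^2}dt\le\frac Cm.$$

*Bound for $I_2$.* On this set, $\psi\le\tau^2/72^2\le1/9$ and $v\le C\tau^2$. By (11),

$$|\tilde\varphi^m-\varphi^m|^2\le4\mu^{2m}\le4e^{-m\psi/2}+4\cdot\mathbf 1_{\{|\Delta|>\psi/4\}}.$$

Chebyshev's inequality gives $\mathbb P(|\Delta|>\psi/4)\le\min(1,C\tau^2/(n\psi^2))$. Applying (9), and then $\tau\le m^{-1/3}$, we obtain

$$I_2\le C\left(\frac1m+\frac\tau{\sqrt n}\right)\le C\left(\frac1m+\frac{m^{1/3}}n\right).$$

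*Bound for $I_3$.* On this set, $t^2\le72^2\psi$, so $v\le C\psi$. Fix $\eta\in(0,1)$ and put $M=(1-\eta)(m-1)$. We have $|\tilde\varphi^m-\varphi^m|\le m|\Delta|\mu^{m-1}$. By (11),

$$\mathbb E|\tilde\varphi^m-\varphi^m|^2\le\frac{m^2}n\,v\,e^{-M\psi}+m^2H,\qquad H=\mathbb E\left(|\Delta|^2\mathbf 1_{\{|\Delta|>\eta\psi/2\}}\right).$$

If $\psi\le1/n$, then $H\le v/n\le C/n^2$. If $\psi>1/n$, Rosenthal's (1970) inequality, applied to the real and imaginary parts, gives

$$\mathbb E|\Delta|^6\le C\left(\frac{v^3}{n^3}+\frac v{n^5}\right)\le C\frac{\psi^3}{n^3}.$$

In that case $H\le(2/(\eta\psi))^4\,\mathbb E|\Delta|^6\le C\eta^{-4}/(n^3\psi)$. In both cases,

$$H\le C\eta^{-4}n^{-2}\min\left(1,\frac1{nt^2}\right).$$

Integrating and using (10), we get

$$I_3\le\frac{m^2}{n(1-\sigma^2\tau^2)}\int_{[-\tau,\tau]\setminus\mathcal R}(\psi+\sigma^2t^2)e^{-M\psi}dt+C\eta^{-4}\frac{\sqrt m}n\left(\frac mn\right)^{3/2}.\tag{12}$$

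For (i), take $\eta=1/2$, so that $M\ge m/4$. The integrand in (12) is then at most $Cm^{-1}e^{-cmt^2}$. Hence $I_3\le C\sqrt m/n$ for $m\le n$, and (i) follows.

For (ii), note that $\tau\le M^{-1/3}$ and $\tau\to0$. Theorem 2 and (12) give

$$\limsup\ \sup_{f\in\mathcal D(1)}\frac n{\sqrt m}\cdot\frac{I_3}{2\pi}\le(1-\eta)^{-3/2}\sqrt{\frac3\pi}\,\Gamma(12\sigma^2).$$

Let $\eta\to0$, and add the bounds for $I_1$ and $I_2$. □

**Proof of Theorem 4(i).** Put $L=2\pi\sqrt m$. For $j\ge1$, let $f_j$ be the density of $(LJ+U)/j$, where $J$ is uniform on $\{0,\dots,j-1\}$ and $U$ is independent and uniform on $[0,1]$. Then $f_j$ is the indicator of a union of $j$ intervals contained in $[0,L]$, so $f_j\in\mathcal D(1)$. Write $\varphi_j$ for its characteristic function and $g_j=\bigstar_mf_j$.

Consider the disjoint bands

$$K_j=\left\{t:\ \left|t-\frac j{\sqrt m}\right|\le\frac1{2\pi m}\right\}.$$

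The characteristic function of $LJ/j$ has period $j/\sqrt m$, and $\operatorname{Var}(LJ/j)\le L^2/12$. Also $|t|/j\le2/\sqrt m$ on $K_j$. By (8), for $t\in K_j$,

$$|\varphi_j(t)|^2\ge\left(1-\frac1{12m}\right)\left(1-\frac1{3m}\right)\ge1-\frac1{2m}.$$

Thus $|\varphi_j|^{2m}\ge1/2$ on $K_j$, and

$$\frac1{2\pi}\int_{K_j}|\varphi_j|^{2m}\ge\frac1{4\pi^2m}=:d^2.$$

Let $\tilde g$ be any estimator, with Fourier transform $\mathcal F\tilde g$, and put $b_j^2=(2\pi)^{-1}\int_{K_j}|\mathcal F\tilde g|^2$. Since $\sum_jb_j^2\le\int\tilde g^2<\infty$, we have $b_j\to0$ for every value of the data.

Let $\mathbb P_j$ be the law of the data under $f_j$, and $\mathbb Q$ their law under the uniform density on $[0,L]$. Then $\mathbb P_j\le L^n\mathbb Q$, whatever the noise. For $0<\eta<d$, Parseval's identity and the triangle inequality on $K_j$ give

$$\mathbb E_j\int|\tilde g-g_j|^2\ge(d-\eta)^2\big(1-L^n\mathbb Q(b_j>\eta)\big).$$

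Let $j\to\infty$ with $m$ and $n$ fixed, and then let $\eta\to0$. □

**Proof of Theorem 4(ii).** Let

$$f_p=(1-p)\mathbf 1_{[0,1]}+p\,\mathbf 1_{[2m,2m+1]},\qquad g_p=\bigstar_mf_p.$$

On $[0,m]$ we have $g_p=(1-p)^mw$, where $w=\bigstar_m\mathbf 1_{[0,1]}$. By Chebyshev's inequality, $w$ gives mass at least $2/3$ to an interval of length $\sqrt m$. Hence $\int w^2\ge4/(9\sqrt m)$.

Take $\delta=\sqrt{m/\max(m,n)}$, $p_0=1/(4m)$ and $p_1=(1+\delta)p_0$. Then

$$(1-p_0)^m-(1-p_1)^m\ge mp_0\delta(1-p_1)^{m-1}\ge\delta/8,$$

so $\int|g_{p_0}-g_{p_1}|^2\ge c\delta^2/\sqrt m$.

The Kullback divergence between the two laws of $(X_1,\dots,X_n)$ is at most $np_0\delta^2/(1-p_0)\le1/3$. Adding noise cannot increase it. Le Cam's two-point bound (Tsybakov 2009, Chapter 2) gives $R_{m,n}\ge c\delta^2/\sqrt m$. □

**Proof of Theorem 4(iii).** We use the van Trees inequality (Gill and Levit 1995) in the following form. Consider a regular parametric model, and a $C^1$ prior on a box that vanishes at the boundary. For a smooth real functional $a$, a fixed direction $z$ and any estimator $\tilde a$,

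$$\mathbb E(\tilde a-a)^2\ge\frac{(\mathbb E\,\partial_za)^2}{n\,\mathbb E\,\mathcal I_z+\mathcal J_z}.\tag{13}$$

Here $\mathcal I_z$ and $\mathcal J_z$ are the Fisher informations, in the direction $z$, of one observation and of the prior. The expectations include the prior.

*The submodel.* Fix $b>1$, $\lambda>0$ and an integer $K>\lambda$, and put $s^2=b^2/12$. Let $u_\theta$ be the density of $U_0+\sigma^2\theta$, where $U_0$ has a density proportional to $e^{\theta x}$ on $[-b/2,b/2]$. For small $|\theta|$, the density $u_\theta$ is bounded by $1$ and supported in $[-b,b]$.

Set $A_0=0$ and $A_k=3mb(K+k)$ for $1\le k\le K$. Consider

$$f=(1-p)u_\theta+\sum_{k=1}^Kp_k\,u_\theta(\cdot-A_k),\qquad p=\sum_{k=1}^Kp_k.$$

Let $\delta=(m/n)^{1/4}\to0$. The prior is

$$\theta=\frac{\delta T_0}{\sqrt m},\qquad p_k=\frac{\lambda}{2Km}(1+\delta T_k),$$

where $T_0,\dots,T_K$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. For large $m$, all these $f$ belong to $\mathcal D(1)$. All limits below are uniform over the support of the prior. In particular, $(1-p)^m\to e^{-\lambda/2}$.

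*The informations.* We may write $Z_i=V_i+A_{J_i}$. Here $J_i$ takes the values $0,1,\dots,K$ with probabilities $1-p,p_1,\dots,p_K$. The variable $V_i$ is independent of $J_i$, and its law is the convolution of $u_\theta$ with the noise law. We reveal the pairs $(V_i,J_i)$, which can only lower the risk.

The law of $V_i$ is the exponential tilt, with parameter $\theta$, of its law at $\theta=0$. Indeed, tilting the Gaussian noise shifts it by $\sigma^2\theta$. The information for $\theta$ is therefore $\operatorname{Var}V_i\to s^2+\sigma^2$.

The information for $p_k$ is $1/p_k+1/(1-p)\sim2Km/\lambda$. In the direction $z=K^{-1}(1,\dots,1)$ of $(p_1,\dots,p_K)$, it is $K^{-2}\sum_kp_k^{-1}+1/(1-p)\sim2m/\lambda$.

The prior informations are $O(m/\delta^2)=o(n)$ for $\theta$, and $O(m^2/\delta^2)=o(mn)$ in the other directions. They are thus negligible in (13).

*The functionals.* Let $\zeta$ be even and $\zeta_*$ be odd, both smooth, compactly supported and of unit $\mathbb L_2$ norm. With $\ell=s\sqrt m$, define

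$$e_*(x)=\ell^{-1/2}\zeta_*(x/\ell),\qquad e_k(x)=\ell^{-1/2}\zeta\big((x-A_k)/\ell\big),\quad0\le k\le K.$$

For large $m$, these functions are orthonormal, and each is supported in its window $A_k+[-mb,mb]$ (with $k=0$ for $e_*$). By Bessel's inequality, the Bayes MISE is at least the sum of the Bayes risks for the coefficients $a_*=\int ge_*$ and $a_k=\int ge_k$.

A sum of two or more nonzero $A_k$ is at least $A_K+6mb$. Hence the window around $A_0$ receives only the terms of $g$ with no remote summand. For $k\ge1$, the window around $A_k$ receives only the terms with exactly one remote summand, of label $k$.

Let $S$ be a sum of $m$ independent variables with density $u_\theta$, and put $W=S/\ell$. Then

$$a_*=\ell^{-1/2}(1-p)^m\,\mathbb E_\theta\zeta_*(W),\qquad a_0=\ell^{-1/2}(1-p)^m\,\mathbb E_\theta\zeta(W),$$

$$a_k=\ell^{-1/2}mp_k(1-p)^{m-1}\,\mathbb E_\theta\zeta(W),\qquad1\le k\le K.$$

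The summands are bounded and $\sqrt m\,\theta\to0$. So $W$ converges in law to a standard normal variable, and its fourth moment stays bounded. Let $N$ be the standard normal density, and put $\alpha=\int\zeta N$ and $\alpha_*=\int x\zeta_*(x)N(x)\,dx=\int\zeta_*'N$. Then $\mathbb E_\theta\zeta(W)\to\alpha$, and

$$\partial_\theta\mathbb E_\theta\zeta_*(W)=\operatorname{Cov}_\theta(\zeta_*(W),S)+\frac{m\sigma^2}{\ell}\,\mathbb E_\theta\zeta_*'(W)=\sqrt m\left(\frac{s^2+\sigma^2}s\,\alpha_*+o(1)\right).$$

Moreover,

$$\partial_za_0=-\ell^{-1/2}m\left(e^{-\lambda/2}\alpha+o(1)\right),\qquad\partial_{p_k}a_k=\ell^{-1/2}m\left(e^{-\lambda/2}\Big(1-\frac\lambda{2K}\Big)\alpha+o(1)\right).$$

*The bound.* Apply (13) to $a_*$ in the direction $\theta$, to $a_0$ in the direction $z$, and to each $a_k$ in the direction $p_k$. Summing gives

$$\liminf\frac n{\sqrt m}R_{m,n}\ge\frac{e^{-\lambda}}s\left[\left(1+\frac{\sigma^2}{s^2}\right)\alpha_*^2+\frac\lambda2\,\alpha^2+\frac\lambda2\left(1-\frac\lambda{2K}\right)^2\alpha^2\right].$$

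By the choice of $\zeta$ and $\zeta_*$, we can bring $\alpha^2$ arbitrarily close to $\int N^2=1/(2\sqrt\pi)$, and $\alpha_*^2$ arbitrarily close to $\int x^2N^2=1/(4\sqrt\pi)$. Letting also $K\to\infty$ and $b\to1$, the right-hand side becomes

$$\sqrt{\frac3\pi}\left(\frac{1+12\sigma^2}2+\lambda\right)e^{-\lambda}.$$

Taking the supremum over $\lambda>0$ completes the proof. □

**Proof of Propositions 1 and 2.** The lower bound in (7) follows from Theorem 4(i) and (ii). For $m\le n$, the upper bound is Theorem 3(i), since $f\le1$ implies $\int f^2\le1$.

For $m>n$, use the zero estimator. By (4) and the definition of $\mathcal R$,

$$2\pi\int g^2\le\frac Cm+\int e^{-mt^2/72^2}dt\le\frac C{\sqrt m}.$$

Finally, $m/n^{2/3}\to\infty$ means that $1/m=o(\sqrt m/n)$. The exact constants then follow from Theorems 3(ii) and 4(iii), with $\Gamma(0)=e^{-1/2}$ in the density model. □

## References

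Bobkov, S.G. (2004). Concentration of normalized sums and a central limit theorem for noncorrelated random variables. *Ann. Probab.*, 32, 2884–2907.

Chesneau, C., Comte, F., Mabon, G. and Navarro, F. (2015). Estimation of convolution in the model with noise. *J. Nonparametr. Stat.*, 27, 286–315.

Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617–636.

Chesneau, C. and Navarro, F. On the mean integrated squared error of a plug-in estimator for convolutions. Manuscript.

Esseen, C.G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9, 290–308.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257–1272.

Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517–525.

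Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105–1145.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 197–211.

Moskvin, D.A., Freiman, G.A. and Yudin, A.A. (1974). Structural theory of set summation and local limit theorems for independent lattice random variables. *Theory Probab. Appl.*, 19.

Raikov, D.A. (1939). On the addition of point-sets in the sense of Schnirelmann. *Mat. Sbornik*, 5(47), 425–440.

Rogozin, B.A. (1987). An estimate for the maximum of the convolution of bounded densities. *Theory Probab. Appl.*, 32, 48–56.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 273–303.

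Ruzsa, I.Z. (1991). Diameter of sets and measure of sumsets. *Monatsh. Math.*, 112, 323–328.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.*, 28, 799–815.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.*, 16, 925–935.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
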